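# Sharp Limits of Data-Poisoning Audits under Nuisance Refitting

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent audit for augmented inverse-probability weighting (AIPW) predicts the effect of appended records by adding their total influences. Its finite-budget guarantee under nuisance refitting requires capped weights and is very conservative. We determine how far these results can be improved in a model with binary outcomes, finitely many bounded confounders, and $d=o(n/\log^2n)$ further independent Gaussian covariates. The adversary resubmits a growing number $m=o(n)$ of observed profiles, subject to nested capacities fixed independently of the data. The weight cap $M\le\infty$ is inactive on the reference sample.

We prove asymptotically matching upper and lower bounds on the worst-case error of total influence. If $d\gg\log^2n$, an adversary can create extreme weights even in a balanced randomized trial. With no cap and proportional capacities, the refitted estimate diverges beyond a sharp budget of order $n\log n/\{d\log(d/\log^2n)\}^{1/2}$, at which the fixed-pipeline and total-influence audits report vanishing movement. Caps of order at most $(n/d)\log^2(n/d)$ make total influence first-order exact, uniformly over attacks. When $d\gg\log^2n$, every cap of larger order permits divergence at some budget $o(n)$.

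**Keywords:** causal inference; data poisoning; influence functions; weight truncation; phase transition.

## 1 Introduction

An analyst who pools records from many sources may want to know how far a few strategic additions could move an estimated treatment effect. Kim (2026) gives three answers for AIPW. A greedy scan finds the exact worst case when the nuisance fits are frozen. The same scan, applied to total influences, approximates the worst case after refitting. A deterministic bound covers complete refitting when the inverse weights are capped. In the reported experiments, this bound exceeds realized movement by a median factor of at least $10^4$.

These results leave open whether the cap is needed, and over what range of budgets total influence can be trusted. One might expect both questions to be easy under good overlap, when no reference or candidate record has a large weight. We show that the adversary can produce the large weights through the refit.

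The mechanism is geometric. A covariate vector in $d$ dimensions has length about $\sqrt d$. The adversary selects a target record and appends ordinary records that each tilt the propensity coefficients slightly along the target's covariates. The coefficients barely move, but the target's logit moves by $\sqrt d$ times the tilt, and its weight grows exponentially. The same records push the target's fitted outcome to the wrong end of the outcome range.

As a running example, consider a trial with fair-coin assignment, a binary outcome, and $d=\lfloor\sqrt n\rfloor$ independent Gaussian noise covariates. Use no penalty and no cap, and allow each observed profile to be resubmitted once. At a budget $m\sim\chi\,n^{3/4}\sqrt{(\log n)/2}$, both greedy audits report movement $O_P(m/n)$ for every constant $\chi>0$. The true worst case behaves as follows.

| Budget multiple | Worst-case movement after refitting |
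|---|---|
| $\chi<3/4$ | The total-influence value, up to $o_P(m/n)$ |
| $3/4<\chi<1$ | $n^{\chi-1+o_P(1)}$, which vanishes but is polynomially larger than reported |
| $\chi>1$ | $n^{\chi-1+o_P(1)}$, which diverges |

We make three contributions, all in the Gaussian-covariate model of Section 2. First, we determine the worst-case error of total influence for every admissible cap and every nonrandom nested hierarchy. The hierarchy enters only through a Gaussian width. Second, we locate the breakdown budget of the uncapped estimator under proportional capacities, including its constant. Third, we find the order of the largest cap under which total influence is first-order exact at all growing budgets $o(n)$.

### 1.1 Relationship to existing work

Influence approximations to worst-case data perturbations were developed by Giordano et al. (2019) and Broderick et al. (2020), and Huang et al. (2024) exhibit data sets on which they fail. The closest results for random data concern coefficient vectors. Azar et al. (2025) show that least squares with sub-Gaussian data is stable under any $o(n)$ deletions. Rubinstein and Hopkins (2025) determine, up to logarithmic factors, the coefficient error of influence approximations in Gaussian logistic regression when both the dimension and the budget are below $\sqrt n$. The coefficients are also stable in our setting, yet the treatment-effect estimate built from them can diverge.

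The instability of inverse weighting is well known (Kang and Schafer, 2007). Kalavasis et al. (2024) show that small propensity errors can inflate the error of doubly robust estimators when some propensities are extreme, and Dorn (2025) studies thresholding under weak overlap. Here all reference weights are bounded, and the propensity error must be produced by feasible records acting through the prescribed fit.

Several ingredients come from elsewhere. Steering one prediction with influential training points appears in Koh and Liang (2017). The amplification of small perturbations by high-dimensional linear predictors is familiar from Goodfellow et al. (2015). Our proofs adapt leave-one-out decoupling (El Karoui et al., 2013) so that it holds simultaneously over attacks and omitted sets. To our knowledge, the error formula, breakdown budget and critical cap below are new.

## 2 Methods

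### 2.1 Pipeline and sampling model

The reference sample consists of $n$ independent copies of $O=(b,A,Y)$, where $A,Y\in\{0,1\}$ and $b=(W^\top,Z^\top)^\top$. As in Kim (2026), we fit a logistic propensity model and two arm-specific linear outcome models. As functions of the linear predictor $u=b^\top\vartheta$, their losses are
$$
\log(1+\exp u)-Au,\qquad \tfrac12\mathbf 1\{A=a\}(Y-u)^2\quad(a=0,1).
$$
Each fit minimizes its average loss plus $\lambda\|\vartheta\|^2/2$, for a fixed $\lambda\ge0$.

Let $\theta$ collect the three coefficient vectors. Write $e$ for the propensity and $\mu_a$ for the outcome prediction clipped to $[0,1]$. With $w_1=\min\{1/e,M\}$ and $w_0=\min\{1/(1-e),M\}$, the score and reference estimate are
$$
\varphi_\theta(O)=\mu_1-\mu_0+(2A-1)\,w_A\,(Y-\mu_A),\qquad \widehat\psi=\mathbb P_n\varphi_{\widehat\theta}.
$$
Ordinary AIPW has $M=\infty$. The dimension $d\ge1$, the cap $M$ and the append budget $m$ may depend on $n$.

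**Assumption 1.**

1. The law of $(W,A,Y)$ is fixed, $W$ is bounded and includes an intercept, and all four values of $(A,Y)$ have positive probability. The vector $Z\sim N(0,I_d)$ is independent of $(W,A,Y)$.
2. The three population objectives based on $W$ alone have minimizers with nonsingular Hessians. Denote their predictions by $e^*(W)$ and $\mu_a^*(W)$. Before clipping, each $\mu_a^*(W)$ lies in a compact subinterval of $(0,1)$.
3. $M\ge M_0$ for a constant $M_0>\operatorname{ess\,sup}1/\min\{e^*(W),1-e^*(W)\}$.
4. $d\log^2n/n\to0$, $m\to\infty$, and $\epsilon:=m/n\to0$.

Confounding through $W$ is allowed, and the working models may be misspecified. The third condition ensures that the cap does not bind before the attack.

### 2.2 Catalog, capacities and audit error

Each observed profile $b_j$ generates four candidates $(b_j,a,y)$, with $a,y\in\{0,1\}$, of which at most one may be selected. This is the binary-outcome version of Kim's observed-profile catalog.

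Let $\mathcal L$ be a nonrandom family of subsets of $\{1,\dots,n\}$, any two of which are disjoint or nested, with integer capacities $c_K$. An *attack* $I$ is a set of at most $m$ profiles satisfying $|I\cap K|\le c_K$ for every $K\in\mathcal L$, together with one candidate $z_j=(b_j,a_j,y_j)$ for each $j\in I$. Throughout, we assume that some attack has size $m$.

Let $\widehat\psi^I$ be the estimate after appending $I$ and refitting all three models. The total influence of a candidate is
$$
\mathrm{IF}(z)=\varphi_{\widehat\theta}(z)-\widehat\psi+\bar q^\top H^{-1}U(z;\widehat\theta).
$$
Here $U$ is the negative gradient of the penalized loss, $H=-\mathbb P_n\partial_\theta U$, and $\bar q=\mathbb P_n\partial_\theta\varphi$, with derivatives taken at $\widehat\theta$. For a direction $s\in\{-1,+1\}$, define
$$
A_s^{\rm refit}(m)=\max_I s(\widehat\psi^I-\widehat\psi),\qquad
A_s^{\rm tot}(m)=\max_I\frac{s}{n+|I|}\sum_{j\in I}\mathrm{IF}(z_j).
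$$
The fixed-pipeline curve $A_s^{\rm fix}(m)$ omits the last term of $\mathrm{IF}$. Our object of study is the remainder
$$
R(I)=(n+|I|)(\widehat\psi^I-\widehat\psi)-\sum_{j\in I}\mathrm{IF}(z_j).
$$

We call total influence *first-order exact* if $\max_I|R(I)|=o_P(m)$. In that case $A_s^{\rm refit}=A_s^{\rm tot}+o_P(\epsilon)$, and the greedy total-influence attack is within $o_P(\epsilon)$ of optimal after complete refitting.

### 2.3 The worst-case error of total influence

Let $g_1,\dots,g_n$ be auxiliary independent standard normal variables, and put
$$
G=\mathbb E_g\max_I\sum_{j\in I}\{a_j-e^*(W_j)\}g_j,\qquad
h=\lambda+\mathbb E[e^*(W)\{1-e^*(W)\}],\qquad
T=\frac{\sqrt d\,G}{nh}.
$$
For each draw of $g$, one greedy scan computes the maximum defining the width $G$. The quantity $T$ is the logit displacement that the adversary can direct at a chosen record. For $u>0$, define
$$
\Phi_M(u)=\begin{cases}\exp u,&u<\log M,\\ M\lfloor u^2/\log^2M\rfloor,&u\ge\log M.\end{cases}
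$$

**Theorem 1.** *Under Assumption 1, fix $s\in\{-1,+1\}$ and $\delta\in(0,1)$. The following hold with probability tending to one.*

*(a) All refits exist and are unique. The reference-fit scores and total influences of all candidates are bounded by a constant, so $A_s^{\rm fix}(m)$ and $A_s^{\rm tot}(m)$ are at most $C\epsilon$.*

*(b) The worst-case remainder satisfies*
$$
(2-\delta)\,\Phi_M\{(1-\delta)T\}-\delta m\;\le\;\max_I sR(I)\;\le\;(2+\delta)\,\Phi_M\{(1+\delta)T\}+\delta m .
$$

The function $\Phi_M$ describes the attack that attains the bound. The adversary can shift $r$ logits by about $T/\sqrt r$ each. Without a cap, one target is best. With a cap, the adversary takes as many targets as can be driven to weight $M$. The factor two arises because each target is also resubmitted. Proofs are given in Appendix A.

By the definition of $R$ and part (a), with probability tending to one,
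$$
\frac{\max_I sR(I)}{n+m}-C\epsilon\;\le\;A_s^{\rm refit}(m)\;\le\;A_s^{\rm tot}(m)+\frac{\max_I sR(I)}{n}. \tag{1}
$$
The theorem therefore bounds the fully refitted estimate, including the uncapped one. By Lemma 1, replacing $e^*$ and $h$ with their fitted versions changes $T$ only by a factor $1+o_P(1)$.

## 3 Results

### 3.1 Proportional quotas do not weaken the attack

Call the capacities *proportional* if $c_K\ge m|K|/n$ for every $K\in\mathcal L$, so that each source may contribute at least its share of the budget. This includes the case with no constraint beyond one record per profile. Let $\rho=\operatorname{ess\,sup}\max\{e^*(W),1-e^*(W)\}$.

**Proposition 1.** *Under Assumption 1, there is a constant $c>0$ such that every hierarchy satisfies*
$$
cm\le G\le\rho m\sqrt{2\{1+\log(2/\epsilon)\}}.
$$
*For proportional capacities, $G=\{1+o_P(1)\}\rho m\sqrt{2\log(1/\epsilon)}$.*

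Thus proportional quotas leave $T$ asymptotically unchanged, however finely they are nested. No nonrandom hierarchy that admits $m$ records can reduce $T$ by more than a factor of order $\sqrt{\log(1/\epsilon)}$.

### 3.2 The uncapped estimator has a sharp breakdown budget

Define
$$
m_c=\frac h\rho\,\frac{n\log n}{\sqrt{d\log(d/\log^2n)}}.
$$

**Corollary 1.** *Under Assumption 1, let $M=\infty$, $d/\log^2n\to\infty$, and $m/m_c\to\chi\in(0,\infty)$, with proportional capacities. Then $A_s^{\rm fix}(m)$ and $A_s^{\rm tot}(m)$ tend to zero in probability, while*
$$
A_s^{\rm refit}(m)=o_P(1)\ \text{ if }\chi<1,\qquad A_s^{\rm refit}(m)=n^{\chi-1+o_P(1)}\ \text{ if }\chi>1.
$$
*Suppose also that $d=n^{\gamma+o(1)}$ with $0<\gamma<1$. Then total influence is first-order exact for $\chi<1-\gamma/2$. For $\chi>1-\gamma/2$, the movement is $n^{\chi-1+o_P(1)}$, which is polynomially larger than $\epsilon$.*

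Consequently, the cap in Kim's finite-budget theorem cannot be replaced by good overlap at the reference fit. Indeed, no bound that is polynomial in $n$, $d$, $1/\lambda$, the largest feature norm and the largest reference-fit candidate weight can hold for uncapped AIPW. To see this, fix $\lambda>0$ and take $\chi$ large.

### 3.3 The critical cap has order $(n/d)\log^2(n/d)$

Let
$$
\Gamma=\min\left\{\frac{d}{\log^2n},\ \frac{dM}{n\log^2M}\right\},
$$
where the second entry is infinite when $M=\infty$.

**Corollary 2.** *Suppose that the conditions of Assumption 1 on the sampling model, $d$ and $M$ hold.*

*(a) If $\Gamma$ is bounded, total influence is first-order exact for every budget sequence with $m\to\infty$ and $m=o(n)$, under every hierarchy admitting $m$ records.*

*(b) If $\Gamma\to\infty$, take $m=\lceil n\Gamma^{-1/4}\rceil=o(n)$. Under every hierarchy admitting $m$ records, $A_s^{\rm refit}(m)\to\infty$ and $A_s^{\rm tot}(m)\to0$ in probability.*

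No cap is needed when $d=O(\log^2n)$. When $d\gg\log^2n$, caps of order $(n/d)\log^2(n/d)$ suffice, and caps of any larger order fail.

Theorem 1 also identifies the correction that total influence requires. If $T/\log M\to\infty$ and the capacities are proportional, then
$$
\frac{\max_I sR(I)}n=\{4+o_P(1)\}\,\frac{\rho^2}{h^2}\,\frac{dM}{n\log^2M}\,\epsilon^2\log(1/\epsilon)+o_P(\epsilon).
$$
For comparison, Kim's refit term, evaluated with the explicit Lipschitz constant given there, is at least of order $\epsilon Md/\lambda$ in this model. At a fixed cap and positive penalty, the true movement is $O_P(\epsilon)$, so that bound loses at least a factor of order $d$.

### 3.4 Scope and limitations

The results are asymptotic and depend on the sampling model, whereas Kim's bound is deterministic. Our upper bound is therefore not a certificate for an arbitrary data set. The proofs use a Gaussian covariate block independent of $(W,A,Y)$, features without sample standardization, and source groups chosen independently of the data. The constant two also depends on the binary catalog and on outcome clipping. We do not treat cross-fitting, normalized weights or flexible learners, and we make no claim that the failure occurs in Kim's empirical analyses.

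## 4 Conclusion

Good overlap in the reference sample does not protect a refitted AIPW estimator against appended records. In the model studied here, total influence misses one leading effect: the adversary can concentrate a small coefficient change on a few inverse weights. The size of this effect determines both when the uncapped estimator breaks down and how loose a cap can be. At or below the critical order, a greedy total-influence scan solves the fully refitted audit to first order.

# Supplementary Materials

## A Proofs of the Main Results

### A.1 Notation and standard facts

Constants $c,C>0$ depend only on the law of $(W,A,Y)$, $\lambda$ and $M_0$. We write "whp" for "with probability tending to one" and take $n$ large.

Let $\Lambda_N(k)=k\{1+\log(N/k)\}$, with $\Lambda_N(0)=0$. This function is increasing, concave and subadditive on $[0,N]$, and $\sum_{j\le k}\binom nj\le\exp\Lambda_n(k)$. Put
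$$
L=1+\log(1/\epsilon),\quad \bar d=d+\log n,\quad \omega=\frac{d+mL}n,\quad t=\sqrt{\epsilon\omega},\quad \kappa=\omega+\sqrt{\frac{\bar d\log n}n}.
$$
Then $\epsilon\le t\le\omega\le\kappa$, and Assumption 1 gives $\kappa\sqrt L\to0$. For $k\le m$, we have $kL\le\Lambda_n(k)\le L\Lambda_m(k)$.

We use three standard facts (Vershynin, 2012).

- **(F1)** A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $\exp\{-u^2/(2K^2)\}$.
- **(F2)** With probability at least $1-2\exp(-u^2/2)$, a $k\times d$ standard Gaussian matrix has operator norm at most $\sqrt d+\sqrt k+u$ and, if $k\le d$, smallest singular value at least $\sqrt d-\sqrt k-u$.
- **(F3)** For $n$ i.i.d. vectors in $\mathbb R^p$ with bounded sub-Gaussian norm, and $p+u\le n$, the empirical second-moment matrix is within $C\sqrt{(p+u)/n}$ of its mean in operator norm, with probability at least $1-2\exp(-u)$.

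Let $B_S$ and $Z_S$ have rows $b_i^\top$ and $Z_i^\top$ for $i\in S$, and let $B$ be the full design matrix. By (F2) and a union bound, whp all nonempty $S$ satisfy
$$
\|Z_S\|\le\sqrt d+C\sqrt{\Lambda_n(|S|)},\qquad \|B_S\|^2\le C\{d+\Lambda_n(|S|)\}. \tag{A.1}
$$
In particular, $\|B\|^2\le Cn$, $\|b_i\|^2\le C\bar d$, and $\|B_S\|^2\le Cn\omega$ for $|S|\le m$. We also use the elementary inequality
$$
x^{-2}\exp x\le 2y^{-2}\exp y\qquad(1\le x\le y). \tag{A.2}
$$

### A.2 Proof of Proposition 1

The gain $\max_a\{a-e^*(W_j)\}g_j$ of a profile is nonnegative and has conditional mean $(2\pi)^{-1/2}$. Any fixed feasible set of size $m$ therefore gives $G\ge cm$. The maximum defining $G$ involves at most $2^m\exp(mL)$ centered Gaussian variables, each of variance at most $\rho^2m$. This gives the upper bound.

Now let the capacities be proportional, and fix $\alpha\in(0,1)$. Call a profile good if its gain is at least $(1-\alpha)^2\rho\sqrt{2\log(1/\epsilon)}$. Under the joint law of $(W_j,g_j)$, profiles are good independently, with a common probability at least $\epsilon^{(1-\alpha)^2+o(1)}$. Their number $N$ thus satisfies $N/m\to\infty$ in probability.

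Scan the good profiles in random order, accepting each one that preserves feasibility. Given $N$, the scanned sequence is the beginning of a uniform random permutation of all profiles. Treat each profile as a group of capacity one.

When $k<m$ profiles have been accepted, the maximal saturated groups are disjoint and have total capacity at most $k$. By proportionality, they contain at most $kn/m$ profiles, including all those already scanned. The next profile is therefore accepted with probability at least $1-k/m$. Hence the expected final shortfall from $m$ is at most $m\,\mathbb E(1-1/m)^N=o(m)$.

Letting $\alpha\downarrow0$ gives $\mathbb EG\ge\{1-o(1)\}\rho m\sqrt{2\log(1/\epsilon)}$. Together with the almost-sure upper bound, this proves convergence in probability. $\square$

For later use, the bounds on $G$ imply
$$
c\epsilon\sqrt d\le T,\qquad T^2\le Cd\epsilon^2L=Cm\,(d/n)\,\epsilon L. \tag{A.3}
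$$

### A.3 Stability of the coefficients and the influences

We treat the three nuisance models together. For any one of them,
$$
U(z;\vartheta)=\zeta(z,b^\top\vartheta)\,b-\lambda\vartheta,
$$
where $\zeta$ is the treatment residual or an unclipped arm-specific outcome residual. Its first two derivatives in the linear predictor are bounded by one.

The population root $\vartheta^*$ has zero $Z$-block. Its Hessian $H^*$ is block diagonal with bounded inverse. The $Z$-block of $H^*$ is $h_\vartheta I_d$, where $h_\vartheta=h$ for the propensity model and $h_\vartheta=\lambda+\Pr(A=a)$ for outcome arm $a$.

For an attack $I$ and a set $S$ with $|S|\le m$, let $\Psi^I_{-S}(\vartheta)$ be $n^{-1}$ times the sum of $U(z;\vartheta)$ over all reference and appended records whose profiles lie outside $S$. Let $\vartheta^I_{-S}$ be its root, set to zero if there is no unique root. This vector is independent of $Z_S$. We omit empty indices, and write $\widehat\vartheta^I$ and $\widehat\vartheta$ when $S$ is empty.

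**Lemma 1.** *Whp all these roots exist uniquely and, for all $i$, $I$ and $|S|\le m$,*
$$
\|\widehat\vartheta-\vartheta^*\|\le C\sqrt{\bar d/n},\qquad
\|\vartheta_{-i}-\widehat\vartheta\|\le C\sqrt{\bar d}/n,
$$
$$
|b_i^\top(\widehat\vartheta-\vartheta^*)|\le C\kappa,\qquad
\|\vartheta^I_{-S}-\widehat\vartheta\|\le Ct .
$$

*Proof.* We first show that whp, for all $I$, $S$ and $\vartheta$,
$$
\|-\partial\Psi^I_{-S}(\vartheta)-H^*\|\le C(\kappa+\|\vartheta-\vartheta^*\|). \tag{A.4}
$$
For the reference sample at $\vartheta^*$, this follows from (F3). Adding and removing records changes the Hessian by at most $C\omega$, by (A.1).

To vary $\vartheta$, put $\tau=\|\vartheta-\vartheta^*\|$ and $S_u=\{i:|b_i^\top(\vartheta-\vartheta^*)|>u\}$. Then $|S_u|\le Cn\tau^2/u^2$. The derivative $\zeta'$ at record $i$ changes by at most $\min\{1,|b_i^\top(\vartheta-\vartheta^*)|\}$. The reference Hessian therefore changes by at most
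$$
\frac1n\int_0^1\|B_{S_u}\|^2\,du\le\frac{Cd}n+C\int_0^\infty\Lambda_1\big(\min\{1,C\tau^2/u^2\}\big)\,du\le C(d/n+\tau).
$$
This proves (A.4).

All objectives are thus convex, and uniformly strongly convex on a fixed ball about $\vartheta^*$. Whp $\|\Psi(\vartheta^*)\|\le C\sqrt{\bar d/n}$, because its $W$-block is a bounded centered average and its $Z$-block is conditionally Gaussian. By (A.1), added or removed records with bounded residuals contribute at most $C(\sqrt{n\omega}\sqrt m+m)/n\le Ct$. A single such record contributes at most $C\sqrt{\bar d}/n$.

Every objective therefore has gradient $o(1)$ at $\vartheta^*$, so it has a unique minimizer inside the ball. On that ball,
$$
\|\vartheta-\vartheta^I_{-S}\|\le C\|\Psi^I_{-S}(\vartheta)\|. \tag{A.5}
$$
In particular, $\widehat\vartheta$ and all $\vartheta_{-i}$ lie within $C\sqrt{\bar d/n}$ of $\vartheta^*$.

Since $Z_i$ is independent of $\vartheta_{-i}$, a Gaussian union bound gives $\max_i|b_i^\top(\vartheta_{-i}-\vartheta^*)|\le C\kappa$ whp. Record $i$ then has a bounded residual at $\vartheta_{-i}$, and (A.5) gives
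$$
\|\vartheta_{-i}-\widehat\vartheta\|\le C\|U(O_i;\vartheta_{-i})\|/n\le C\sqrt{\bar d}/n.
$$
The third bound follows because $\|b_i\|\sqrt{\bar d}/n\le C\kappa$. All candidate residuals at $\widehat\vartheta$ are now bounded, so $\|\Psi^I_{-S}(\widehat\vartheta)\|\le Ct$. Equation (A.5) gives the last bound. $\square$

The score is a function of the labels and the three linear predictors. By Assumption 1, it is smooth, with bounded derivatives, within a fixed distance of the population predictors. By Lemma 1, all reference-fit and leave-one-out predictors are within $C\kappa$ of those values.

Let $f'$ denote the derivative of the score with respect to the predictor of the model under consideration. In that model's block, $\bar q=\mathbb P_n(f'b)$. Put $v=H^{-1}\bar q$. Its population counterpart $v^*$ is bounded and has zero $Z$-block.

**Lemma 2.** *Whp $\|v-v^*\|\le C\sqrt{\bar d/n}$ and $\max_i|b_i^\top(v-v^*)|\le C\kappa$.*

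*Proof.* We have
$$
H(v-v^*)=\mathbb P_n\{(f'+\zeta'b^\top v^*)b\}-\lambda v^* .
$$
At the population coefficients $\theta^*$, the right side is centered, and the multiplier of $b$ is a bounded function of $(W,A,Y)$. Its norm is then at most $C\sqrt{\bar d/n}$ whp. Passing to $\widehat\theta$ changes it by at most $Cn^{-1}\|B\|^2\|\widehat\theta-\theta^*\|$. This proves the first bound.

Compute $H_{-i}$, $\bar q_{-i}$ and $v_{-i}$ without record $i$, at the leave-one-out fits, keeping the divisor $n$. Let $V=\max_j|b_j^\top(v-v^*)|$, and use
$$
H_{-i}(v-v_{-i})=(H_{-i}-H)v+\bar q-\bar q_{-i}.
$$
Record $i$ contributes at most $C(1+V)\sqrt{\bar d}/n$ to the right side. The other records contribute at most $C(1+V)n^{-1}\|B\|^2\|\widehat\theta-\theta_{-i}\|$. Hence $\|v-v_{-i}\|\le C(1+V)\sqrt{\bar d}/n$.

Since $v_{-i}$ is independent of $Z_i$, whp for all $i$,
$$
|b_i^\top(v-v^*)|\le C\sqrt{\log n}\,\|v_{-i}-v^*\|+\|b_i\|\,\|v-v_{-i}\|\le C\kappa(1+V).
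$$
As $\kappa\to0$, this gives $V\le C\kappa$. $\square$

Lemmas 1 and 2 prove Theorem 1(a).

### A.4 Logit displacement on small sets

For an attack $I$, let $x_i$ be the change in the propensity logit of profile $i$. Write $\zeta_j^*=\zeta(z_j,b_j^\top\vartheta^*)$, so that $|\zeta_j^*|\le1$.

**Lemma 3.** *With $\eta=C\kappa\sqrt L\to0$, the following hold whp for all attacks $I$ and all sets $S$ of size $1\le k\le m$. For each nuisance model,*
$$
\Big\|B_S(\widehat\vartheta^I-\widehat\vartheta)-\frac1{nh_\vartheta}Z_S\sum_{j\in I\setminus S}\zeta_j^*Z_j\Big\|\le\eta\big\{T+\sqrt{\Lambda_m(k)}\big\}. \tag{A.6}
$$
*For the propensity model,*
$$
\|x_S\|\le(1+\eta)T+\eta\sqrt{\Lambda_m(k)}. \tag{A.7}
$$

*Proof.* **Linearization without $S$.** Put
$$
D=\vartheta^I_{-S}-\vartheta_{-S},\qquad \bar U=\frac1n\sum_{j\in I\setminus S}U(z_j;\vartheta^*).
$$
Both vectors have norm at most $Ct$. Lemma 1 and (A.1) give
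$$
\|B_I(\vartheta_{-S}-\vartheta^*)\|\le C\kappa\sqrt m+Ct\sqrt{n\omega}\le C\kappa\sqrt m .
$$
Since $\Psi^I_{-S}(\vartheta_{-S})=n^{-1}\sum_{j\in I\setminus S}U(z_j;\vartheta_{-S})$, it follows that $\|\Psi^I_{-S}(\vartheta_{-S})-\bar U\|\le C\kappa t$. Integrating (A.4) between the two roots gives
$$
\|D-(H^*)^{-1}\bar U\|\le C\kappa t .
$$

**Decoupling.** Let $V$ be either $D$ or $D-(H^*)^{-1}\bar U$. For fixed $(I,S)$, this vector is independent of $Z_S$, so $Z_SV$ is conditionally $N(0,\|V\|^2I_k)$. The pairs $(I,S)$, including the labels in $I$, form a nonrandom family of size at most $\exp(CmL)$. A union bound, combined with (A.1), gives whp for all pairs
$$
\|B_SV\|\le CN\|V\|,\qquad N^2=\min\{d+\Lambda_n(k),\,mL\}.
$$
Thus $\|B_SD\|\le CtN$, and replacing $D$ by $(H^*)^{-1}\bar U$ changes $B_SD$ by at most $C\kappa tN$. The $Z$-block of $(H^*)^{-1}\bar U$ gives the main term in (A.6). Its $W$-block contributes at most $Ct\sqrt k$.

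**Restoring $S$.** The vector $\Psi_{-S}(\widehat\vartheta)$ is minus the contribution of the $k$ omitted records, whose residuals are bounded. Hence (A.1) and (A.5) give
$$
\|B_S(\vartheta_{-S}-\widehat\vartheta)\|\le C\omega\sqrt k .
$$
Similarly, $\Psi^I(\vartheta^I_{-S})$ involves at most two records on each profile in $S$. By the preceding bounds, their residual vector has norm at most $C(\sqrt k+tN)$. Therefore
$$
\|B_S(\widehat\vartheta^I-\vartheta^I_{-S})\|\le C\omega(\sqrt k+tN).
$$

The total error in (A.6) is at most $C\kappa(\sqrt k+tN)$. Since $t^2\min(d,mL)\le2\epsilon^2dL$,
$$
tN\le\epsilon\sqrt{2dL}+t\sqrt{L\Lambda_m(k)}.
$$
Now (A.3) proves (A.6).

**The main term.** For each $S$, take an $\epsilon$-net of the unit sphere in $\mathbb R^S$ with at most $(3/\epsilon)^k\le\exp\{2\Lambda_n(k)\}$ points. Fix a net point $u$, and condition on $Z_S$ and all $W_i$. The variables
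$$
g_j=Z_j^\top Z_S^\top u/\|Z_S^\top u\|,\qquad j\notin S,
$$
are independent standard normals. For the propensity model, $\max_I\sum_{j\in I\setminus S}\zeta_j^*g_j$ has mean at most $G$ and is $\sqrt m$-Lipschitz.

By (F1) and a union bound over $k$, $S$ and $u$, whp these maxima are all at most $G+C\sqrt{m\Lambda_n(k)}$. The main term in (A.6) therefore has norm at most
$$
\frac{\{\sqrt d+C\sqrt{\Lambda_n(k)}\}\{G+C\sqrt{m\Lambda_n(k)}\}}{(1-\epsilon)nh}\le\frac T{1-\epsilon}+Ct\sqrt{\Lambda_n(k)} .
$$
Here we used $G\le Cm\sqrt L$ and $\Lambda_n(k)\le mL$. Enlarging the constant in $\eta$ proves (A.7). $\square$

### A.5 Reduction to a few large weights

For a reference or appended record $z=(b_i,a,y)$, let
$$
Q(z)=\mathbf 1\{|x_i|>1\}\,(2a-1)\,w_a\,(y-\mu_a),
$$
evaluated at the refitted coefficients. The reference-fit logits are bounded, and each profile carries at most two records. Hence
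$$
\sum_{z\text{ on profile }i}|Q(z)|\le2\min\{M,\,C\exp|x_i|\}. \tag{A.8}
$$

**Lemma 4.** *Whp the following hold for every attack $I$. At most $Cm\omega$ profiles have $|x_i|>1$, and*
$$
\Big|R(I)-\sum_zQ(z)\Big|\le Cm\sqrt\omega .
$$
*These profiles have a subset $S_I$ with $\eta\Lambda_m(|S_I|)\le T^2$ such that the sum of $|Q(z)|$ over profiles outside $S_I$ is at most $Cm\sqrt\omega$.*

*Proof.* Let $\Delta_i\in\mathbb R^3$ be the change in the three linear predictors of profile $i$. Lemma 1 and Cauchy–Schwarz give
$$
\sum_i\|\Delta_i\|^2\le Cnt^2=Cm\omega,\qquad \sum_{j\in I}\|\Delta_j\|\le Cm\sqrt\omega . \tag{A.9}
$$
This bounds the number of profiles with $|x_i|>1$.

Let $\nabla f$ be the reference-fit gradient of the score in the three predictors. Every record on profile $i$ satisfies
$$
|\varphi_{\widehat\theta^I}(z)-\varphi_{\widehat\theta}(z)-\nabla f^\top\Delta_i-Q(z)|\le C\|\Delta_i\|^2 .
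$$
For $\|\Delta_i\|\le c$, this is Taylor's theorem. Otherwise it holds because $\varphi_{\widehat\theta^I}(z)-Q(z)$ is bounded. Summing over records and using (A.9),
$$
(n+|I|)(\widehat\psi^I-\widehat\psi)=\sum_{j\in I}\{\varphi_{\widehat\theta}(z_j)-\widehat\psi\}+n\bar q^\top(\widehat\theta^I-\widehat\theta)+\sum_zQ(z)+O(m\sqrt\omega).
$$

In each model, expand $0=nv^\top\Psi^I(\widehat\vartheta^I)$ about $\widehat\vartheta$. Lemma 2 bounds $\|v\|$ and every $|b_i^\top v|$, so
$$
\Big|nv^\top H(\widehat\vartheta^I-\widehat\vartheta)-\sum_{j\in I}v^\top U(z_j;\widehat\vartheta)\Big|\le C\sum_i\|\Delta_i\|^2+C\sum_{j\in I}\|\Delta_j\|+Cmt\le Cm\sqrt\omega .
$$
Since $v^\top H=\bar q^\top$, the approximation to $R(I)$ follows.

Rank the profiles with $|x_i|>1$ by decreasing $|x_i|$. Let $S_I$ consist of the ranks $k$ with $\eta\Lambda_m(k)\le T^2$. For any remaining rank $k$, applying (A.7) to the top $k$ profiles gives
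$$
|x|_{(k)}\le3\sqrt{\eta\Lambda_m(k)/k}\le\tfrac12\{1+\log(m/k)\}.
$$
By (A.8), these ranks contribute at most $C\sum_{k\le Cm\omega}\sqrt{m/k}\le Cm\sqrt\omega$. $\square$

### A.6 Proof of Theorem 1(b): upper bound

Put
$$
T_+=(1+\delta)T,\qquad \ell=\min(T_+,\log M),\qquad r=\lfloor T_+^2/\ell^2\rfloor\ge1,
$$
so that $\Phi_M(T_+)=r\exp\ell$. Let $\sigma=(1+\delta/2)/(1+\delta)<1$. By (A.7) and Lemma 4,
$$
\|x_{S_I}\|\le(1+2\sqrt\eta)T\le\sigma T_+ .
$$

At most $r$ profiles in $S_I$ have $|x_i|>\sigma\ell$, and there are none unless $\ell=\log M$. By (A.8), their contribution to $\sum_z|Q(z)|$ is at most $2r\exp\ell$.

By (A.2), the other profiles in $S_I$ contribute at most
$$
C(\sigma T_+)^2(\sigma\ell)^{-2}\exp(\sigma\ell)\le Cr\exp(\sigma\ell).
$$
This is at most $\delta r\exp\ell$ once $\ell$ exceeds a constant $\ell_0(\delta)$. If $\ell\le\ell_0$, each of these profiles contributes a bounded amount, and there are only $O(m\omega)=o(m)$ of them.

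Lemma 4 now gives $|R(I)|\le(2+\delta)\Phi_M(T_+)+\delta m$ for every attack. $\square$

### A.7 Proof of Theorem 1(b): lower bound

Condition on all $(W_i,A_i,Y_i)$, which determines $T$. Put
$$
T_-=(1-\delta)T,\qquad \ell=\min(T_-,\log M),\qquad r=\lfloor T_-^2/\ell^2\rfloor\ge1.
$$
If $2r\exp\ell\le\delta m$, the empty attack proves the claim. Assume otherwise.

Since $M>2$, (A.3) gives $r\le1+CT^2=o(m)$. Thus $\ell\to\infty$ and $T\to\infty$. Moreover, $1+\log(m/r)\le1+\ell+\log(2/\delta)\le\ell^2$. Using (A.3) again, we obtain
$$
r\le\Lambda_m(r)\le T^2,\qquad r=o(d),\qquad r\log n=o(m). \tag{A.10}
$$
These limits are uniform over the conditioning values under consideration. Fix $\alpha\in(0,1/4)$, to be chosen small in terms of $\delta$.

**Targets.** Fix a nonrandom feasible set of $m$ profiles. Whp it contains $r$ reference records with $A_i=1$ and $Y_i=(1+s)/2$. Let $S$ index the first $r$ of them, and put $u=Z_S^\top\mathbf 1/\|Z_S^\top\mathbf 1\|$. By (F2) and $r=o(d)$, we have $\|Z_SZ_S^\top/d-I_r\|=o_P(1)$. Hence
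$$
\|Z_Su-\sqrt{d/r}\,\mathbf 1\|=o_P(\sqrt d). \tag{A.11}
$$

**The attack.** Given $Z_S$, the variables $g_j=-Z_j^\top u$, $j\notin S$, are independent standard normals. Choose profiles and treatments that maximize $\sum_j\{a_j-e^*(W_j)\}g_j$ over attacks avoiding $S$. The mean of this maximum lies in $[G-r,G]$, so (F1) shows that it equals $\{1+o_P(1)\}G$. Also, $\max_j|g_j|\le2\sqrt{\log n}$ whp.

The feasible profile sets form a laminar matroid. By the augmentation property, deleting at most $r$ chosen profiles leaves a set $J$ for which $J\cup S$ is feasible. By (A.10), this changes the sum by $o(G)$.

Choose $J'\subseteq J$ with $\alpha G\le\sum_{j\in J'}|g_j|\le2\alpha G$, which is possible because each $|g_j|$ is $o(G)$. Reset $a_j=1$ on $J'$. For every treated $j\in J$, choose $y_j\in\{0,1\}$ so that $s\{y_j-\mu_1^*(W_j)\}g_j\ge c|g_j|$. Set the remaining outcomes to zero. Then whp
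$$
\Big|\sum_{j\in J}\{a_j-e^*(W_j)\}g_j-G\Big|\le3\alpha G,\qquad
s\sum_{j\in J}a_j\{y_j-\mu_1^*(W_j)\}g_j\ge c\alpha G. \tag{A.12}
$$
The attack $I$ consists of these records and one exact copy of each target.

**Effect on the targets.** For the propensity model or the treated outcome model, write
$$
\sum_{j\in J}\zeta_j^*Z_j=-\Big(\sum_{j\in J}\zeta_j^*g_j\Big)u+V .
$$
The attack depends on $(Z_j)_{j\notin S}$ only through the $g_j$. Given $Z_S$ and $g$, the vector $V$ is therefore centered Gaussian with covariance at most $mI_d$. It follows that $\|Z_SV\|=O_P(\sqrt{mrd})=o_P(G\sqrt d)$.

Combining this with (A.6) and (A.10)–(A.12), whp
$$
\|x_S+Tr^{-1/2}\mathbf 1\|\le4\alpha T. \tag{A.13}
$$
Likewise, the vector of changes in the targets' treated-outcome predictors is within $o_P(T_1)$ of $-sT_1r^{-1/2}\mathbf 1$, for some $T_1\ge c\alpha T$.

By (A.13), all but $(8\alpha/\delta)^2r$ targets satisfy
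$$
-x_i\ge(1-\delta/2)\frac T{\sqrt r}\ge\frac{1-\delta/2}{1-\delta}\,\ell .
$$
Their refitted weights are at least $\exp\ell$, because the reference logits are bounded, $\ell\to\infty$, and $\exp\ell\le M$.

Since $T_1/\sqrt r\ge c\alpha\ell\to\infty$, all but $o_P(r)$ targets have their outcome prediction clipped to $(1-s)/2$. For these targets, $s(Y_i-\mu_1)=1$. Every target appears twice and satisfies $sQ\ge0$. Therefore
$$
s\sum_{z\text{ on }S}Q(z)\ge2\{1-(8\alpha/\delta)^2-o_P(1)\}\,r\exp\ell . \tag{A.14}
$$

**The other records cannot cancel this gain.** We have $|S\cup S_I|=o(m)$, and subadditivity gives $\Lambda_m(|S\cup S_I|)\le T^2+T^2/\eta$. Hence (A.7) gives $\|x_{S\cup S_I}\|\le\{1+o(1)\}T$. Since $\|x_S\|\ge(1-4\alpha)T$ by (A.13),
$$
\|x_{S_I\setminus S}\|^2\le9\alpha T^2 .
$$

Take $9\alpha\le(1-\delta)^2$, so that each of these coordinates has $1<|x_i|\le T_-$. For such a coordinate,
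$$
\min\{M,C\exp|x_i|\}\le Cx_i^2\ell^{-2}\exp\ell .
$$
This follows from (A.2) if $|x_i|\le\ell$, and from $M=\exp\ell$ otherwise. By (A.8), the profiles in $S_I\setminus S$ contribute at most $C\alpha(1-\delta)^{-2}r\exp\ell$ in absolute value.

By Lemma 4, all remaining terms are $o(m)$. Choosing $\alpha$ small and using (A.14), whp
$$
sR(I)\ge(2-\delta)\,r\exp\ell-\delta m=(2-\delta)\Phi_M(T_-)-\delta m .\qquad\square
$$

### A.8 Proofs of the corollaries

*Proof of Corollary 1.* At $m\sim\chi m_c$, we have $2\log(1/\epsilon)\sim\log(d/\log^2n)$. Proposition 1 then gives
$$
T=\{1+o_P(1)\}\frac\rho h\,\epsilon\sqrt{2d\log(1/\epsilon)}=\{\chi+o_P(1)\}\log n .
$$
Applying Theorem 1 with arbitrarily small $\delta$ yields $\max_IsR(I)=n^{\chi+o_P(1)}+o_P(m)$ for both signs. The claims follow from (1), together with $m=n^{1-\gamma/2+o(1)}$ when $d=n^{\gamma+o(1)}$. $\square$

*Proof of Corollary 2.* For (a), it suffices to show that $\Phi_M(2T)=o(m)$. From (A.2) and $M>2$,
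$$
\Phi_M(u)\le\min\left\{3+\frac{2u^2M}{\log^2M},\ (1+3u^2)\exp u\right\}.
$$
At each $n$, one of the two entries defining $\Gamma$ is at most a fixed constant. If it is $dM/(n\log^2M)$, then (A.3) gives $T^2M/\log^2M=O(m\epsilon L)=o(m)$. If it is $d/\log^2n$, then (A.3) and $\log n\le L\log m$ give $T=O(\epsilon L^{3/2}\log m)=o(\log m)$. In either case, $\Phi_M(2T)=o(m)$.

For (b), the stated budget satisfies Assumption 1, and (A.3) gives $T^2\ge cd\,\Gamma^{-1/2}$. Both $T^2/\log^2n$ and $MT^2/(n\log^2M)$ are therefore at least $c\Gamma^{1/2}$. Consequently,
$$
\frac{\Phi_M(T/2)}n\ge\min\left\{\frac{\exp(T/2)}n,\ \frac{MT^2}{8n\log^2M}\right\}\to\infty .
$$
Theorem 1 with $\delta=1/2$, together with (1), completes the proof. $\square$
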